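\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Identifiability of the rooted species tree and all numerical parameters under the coalescent model with GTR+I+$\Gamma$ substitution, with or without a molecular clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genes sampled from the same species can have different histories, and sites can evolve at different rates. A standard model for both effects combines the multispecies coalescent with GTR+I+$\Gamma$ substitution. Chifman and Kubatko showed that under this model, with a molecular clock and a single population size, site pattern probabilities generically determine the unrooted topology of the species tree. They asked whether the root and the numerical parameters are determined as well. Later work has recovered the root under a clock, and has removed the clock for sites with a common rate or for special substitution models. {\em We prove that, for three or more species and four or more states, the rooted species tree, its branch lengths, the ancestral population sizes, the rate matrix, the gamma shape parameter and the proportion of invariable sites are all generically identifiable from site pattern probabilities, up to the choice of a time unit. The result holds with or without a clock, for common or branch-specific population sizes, and for discrete or continuous gamma rates.}
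\end{abstract}

\section{Introduction}

A {\em species tree} records the order and timing of the speciation events that produced a collection of present-day species. Its edges represent ancestral populations. Each site in the genome evolves along a {\em gene tree} embedded in these populations, and the two trees need not agree, because lineages that enter the same population may leave it without finding a common ancestor. This is incomplete lineage sorting, and it is modeled by the coalescent process \cite{kingman,rannala}. When sites are unlinked, each has its own unobserved gene tree. The data are then a sample from a single distribution on site patterns, and only features of the species tree that this distribution determines can be estimated consistently.

Chifman and Kubatko \cite[Theorem 5.1 and its corollary]{ck} proved that this distribution generically determines the unrooted topology. They used the general time-reversible (GTR) model with invariable sites and discrete gamma rates, and assumed a molecular clock and one population size for the whole tree. They left open the identifiability of the root, the branch lengths, the population sizes and the substitution parameters.

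Several later results concern the topology. Long and Kubatko \cite{lk} removed the clock and allowed branch-specific population sizes for four-state reversible models, treating rate variation across sites in the Jukes--Cantor case. Allman, Long and Rhodes \cite[Theorems 8 and 12]{alr} used the log-det distance to identify the rooted topology of an ultrametric species tree under any mixture of GTR processes, and the unrooted topology of a non-ultrametric tree under a single GTR process. Their results need no genericity assumption, but they also showed that the distance can fail on a non-ultrametric tree with just two rate classes. The method of Zhang, Nielsen and Mirarab \cite{caster} allows rates to vary across both sites and lineages. It recovers the unrooted topology from single sites under the F84 model, and uses pairs of linked sites for GTR.

Less is known about the numerical parameters. Kubatko, Leonard and Chifman \cite{klc} identified speciation times under the Jukes--Cantor model with a clock and a common population size. Zhu and Yang \cite{zy} observed that, for three species under that substitution model, independent sites do not determine all parameters when the two ancestral population sizes may differ. For a single gene tree, with no coalescent, GTR+$\Gamma$ and GTR+I+$\Gamma$ were treated in \cite{aar} and \cite{chai}. To our knowledge, the numerical parameters have not been shown to be identifiable even in the original model of \cite{ck}, and without a clock not even the unrooted topology has been shown to be identifiable from single sites under the coalescent with GTR+I+$\Gamma$.

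Here we settle both problems for characters with at least four states, which includes nucleotides, amino acids and codons. Theorem \ref{thm:main} states that the rooted tree and every numerical parameter are generically identifiable, with or without the clock and with or without a common population size. One lineage per species is enough, and only the distributions on triples of species are used.

The proof does not use phylogenetic invariants. As in Allman, An\'e and Rhodes \cite{aar}, we express the data as values of Laplace transforms at the eigenvalues of the rate matrix. We show that any two eigenvalues already determine the remaining parameters locally. With a third eigenvalue, a failure of generic identifiability then forces an identity between Laplace transforms, which we rule out by studying large arguments. The idea that one redundant experiment turns local identifiability into global identifiability comes from work on differential equation models \cite{opps}; see also \cite{sontag}. In our setting the ``experiments'' are the eigenvalues, which are themselves unknown, and we give a direct argument.

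Sections \ref{sec:back} and \ref{sec:model} describe the model, and Section \ref{sec:moments} extracts the moments that we use. Section \ref{sec:main} proves the main theorem from two propositions, whose proofs occupy Section \ref{sec:comp}. We end with a consequence for inference and some remaining questions.

\section{Background}\label{sec:back}

\subsection{The Coalescent Process}

Let $S$ be a rooted binary tree with $n\ge3$ labeled leaves. The edge above a non-root vertex $v$ has length $t_v>0$, and $d(\cdot,\cdot)$ denotes path length. The population immediately above an internal vertex $v$ has size parameter $\theta_v>0$. The population above the root extends indefinitely.

One lineage starts at each leaf and moves toward the root. In the population above $v$, each pair of lineages merges at rate $\eta_v=2/\theta_v$. The result is a rooted metric gene tree, in which the length of a branch is the distance that its lineage traveled. The lineages of any subset of the leaves follow the same rules when the others are ignored.

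There are two optional restrictions. The {\em molecular clock} requires all leaves to be equally far from the root, and a {\em common population size} requires all $\theta_v$ to be equal. This gives four coalescent models. Both restrictions are imposed in \cite{ck}. When neither is imposed, the model also covers branch-specific mutation rates, since multiplying the rate on an edge by a constant has the same effect as multiplying its length and population size by that constant \cite{lk}.

\subsection{The Mutation Process}

Let $\mathcal Q$ be the set of GTR rate matrices on $\kappa$ states. A matrix $Q\in\mathcal Q$ has positive off-diagonal entries and zero row sums, and satisfies $\pi_xq_{xy}=\pi_yq_{yx}$ for a positive probability vector $\pi$. We use $\pi$ and the ratios $q_{xy}/\pi_y$, $x<y$, as coordinates on $\mathcal Q$.

A site receives a rate $\rho$, independently of its gene tree. Its state at the root of the gene tree has distribution $\pi$, and it then evolves with rate matrix $\rho Q$. With probability $\delta\in(0,1)$ the site is invariable and $\rho=0$. Otherwise $\rho$ is drawn from the gamma distribution with shape $\alpha>0$ and mean one, or from its discretization into $m\ge 2$ categories \cite{yang}. In the discrete case the rates $0<\rho_1<\dots<\rho_m$ are the conditional means of $m$ consecutive intervals of probability $1/m$, and they are equally likely. We write $m=\infty$ for the continuous case and regard $m$ as fixed. Either feature may be omitted, by fixing $\delta=0$, or by taking $m=1$ and $\rho_1=1$ and dropping $\alpha$.

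Multiplying all $t_v$ and $\theta_v$ by a constant and dividing $Q$ by it does not change the distribution of the data. We remove this freedom by setting
\[
\eta_{\rm root}=1,
\]
and we leave $Q$ unnormalized. A gamma mean other than one can likewise be absorbed into $Q$.

\begin{lem}\label{lem:gamma}
Let $2\le m\le\infty$, and let $\gamma_k(\alpha)=\E[\rho^k\mid\rho>0]$. The functions $\gamma_k$ are analytic, and $\gamma_3/\gamma_2^2$ is not constant. If $m<\infty$, each $\rho_j$ is analytic in $\alpha$, and $\rho_1$ is strictly increasing.
\end{lem}

\begin{proof}
For $m=\infty$ the $\gamma_k$ are rational and $\gamma_3/\gamma_2^2=(\alpha+2)/(\alpha+1)$. Let $m<\infty$. The gamma quantiles are analytic in $\alpha$ by the implicit function theorem, and hence so are the $\rho_j$. Since $\gamma_1=1$, the Cauchy--Schwarz inequality gives $\gamma_3>\gamma_2^2$. Since the gamma variance is $1/\alpha$, we have $|\rho_j-1|\le m\alpha^{-1/2}$, so $\gamma_3/\gamma_2^2\to1$ as $\alpha\to\infty$. The ratio is therefore not constant.

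Let $J_\alpha(x)$ be the integral over $[0,x]$ of the gamma distribution function, and let $\alpha<\alpha'$. The logarithm of the ratio of the two densities is $(\alpha'-\alpha)(\log x-x)$ plus a constant. Thus the second derivative of $J_{\alpha'}-J_\alpha$ has sign pattern $-,+,-$. The first derivative vanishes at $0$ and $\infty$, so it has sign pattern $-,+$. The function itself vanishes at $0$ and $\infty$, because the means agree, so it is negative. Integration by parts gives $\rho_1(\alpha)/m=\max_{x>0}(x/m-J_\alpha(x))$, and hence $\rho_1(\alpha')>\rho_1(\alpha)$.
\end{proof}

\section{Site Pattern Probabilities Under the Coalescent}\label{sec:model}

Fix one of the four coalescent models and one of the rate models. Let $\omega$ collect the free parameters among the $t_v$, the $\eta_v$, $\alpha$ and $\delta$. Under the clock we use the heights of the internal vertices as coordinates for the edge lengths. Then $\omega$ ranges over an open convex subset $\Omega_S$ of a Euclidean space {\em whose dimension does not depend on $S$}. The full parameter space is $U_S=\Omega_S\times\mathcal Q$. Averaging over the gene tree and the rate assigns to each $u\in U_S$ a distribution $\psi_S(u)$ for the states $X_a$ at the leaves.

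\subsection{Embedded gene trees on three taxa}

The unrooted gene tree on three leaves $a,b,c$ has three branches, with random lengths $V=(V_a,V_b,V_c)$. For $x,y,z\ge0$ define
\begin{gather*}
H_{abc}(x,y,z)=\E\, e^{-xV_a-yV_b-zV_c},\qquad
F_{abc}(x,y,z)=\E\, H_{abc}(\rho x,\rho y,\rho z),\\
\Phi_{ab}(x)=F_{abc}(x,x,0).
\end{gather*}
These functions depend on $(S,\omega)$ but not on $Q$, and $\Phi_{ab}$ does not depend on $c$. The function $F_{abc}$ is strictly decreasing in each argument, and tends to $\delta$ when any argument tends to infinity. The function $\Phi_{ab}$ has negative derivative and maps $[0,\infty)$ onto $(\delta,1]$.

Suppose that $S$ displays the rooted triple $((a,b),c)$. Let $v$ be the most recent common ancestor of $a$ and $b$, let $w$ be that of all three leaves, and put $t=d(v,w)$. Measure height $s$ upward from $v$. Let $\eta(s)$ be the right-continuous coalescence rate at that height, and put $\Lambda(s)=\int_0^s\eta$.

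If the lineages of $a$ and $b$ merge at height $s<t$, and the merged lineage meets that of $c$ at height $t+T$, then
\begin{equation}\label{eq:V1}
V=\big(d(a,v)+s,\ d(b,v)+s,\ d(c,w)+t-s+2T\big).
\end{equation}
Otherwise the first merger occurs at a height $s>t$ and involves a uniformly chosen pair. If the second occurs at height $s+T$, and $e$ is the unit vector of the lineage left out of the first, then
\begin{equation}\label{eq:V2}
V=\big(d(a,v)+s,\ d(b,v)+s,\ d(c,w)+s-t\big)+2Te.
\end{equation}

Let $\ell_s(x)=\E e^{-2xT}$, where $T$ is the waiting time for two lineages that start at height $s$. We write $\ell_v$ and $\ell_w$ for its values at the two vertices. It is continuous in $s$, and
\begin{equation}\label{eq:ell}
\ell_s(x)\le\frac{\max\eta}{2x},\qquad \lim_{x\to\infty}x\,\ell_v(x)=\frac{\eta_v}{2},\qquad \ell_{\rm root}(x)=\frac1{1+2x}.
\end{equation}
The two cases give
\begin{equation}\label{eq:H}
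H_{abc}(x,y,z)=e^{-xd(a,v)-yd(b,v)-zd(c,w)}\,(H_1+H_2),
\end{equation}
where
\begin{align*}
H_1&=\ell_w(z)\int_0^t\eta(s)\,e^{-\Lambda(s)-(x+y)s-z(t-s)}\,ds,\\
H_2&=e^{-\Lambda(t)-(x+y)t}\int_t^\infty\eta(s)\,e^{-3(\Lambda(s)-\Lambda(t))-(x+y+z)(s-t)}\big(\ell_s(x)+\ell_s(y)+\ell_s(z)\big)\,ds.
\end{align*}

\begin{lem}\label{lem:analytic}
As a function of $\omega$ and its arguments, $F_{abc}$ is $C^\infty$ on $\Omega_S\times[0,\infty)^3$ and analytic on $\Omega_S\times(0,\infty)^3$. The function $\Phi_{ab}$ is analytic on $\Omega_S\times(0,\infty)$.
\end{lem}

\begin{proof}
Separate cases according to the populations in which the two mergers occur and the pair that merges first. Describe a merger on a finite edge by its position as a fraction of the edge, and one above the root by its waiting time. Then $F_{abc}$ is a finite sum of integrals
\[
\int k(\zeta,\omega)\,L(xV_a+yV_b+zV_c)\,d\zeta,\qquad L(u)=\E e^{-\rho u},
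\]
over regions that do not depend on $\omega$. Each $V_i$ is a combination of edge lengths and root waiting times, with nonnegative coefficients depending only on $\zeta$. The density $k$ is entire in $\omega$ and decays exponentially in the root waiting times, uniformly on compact sets of $\omega$.

Every derivative of $L$ in $(u,\alpha,\delta)$ is bounded for $u\ge0$, locally uniformly in $(\alpha,\delta)$. We may therefore differentiate under the integral, which gives smoothness. Moreover, $L$ is bounded and holomorphic for $u$ in a sector about the positive axis and $(\alpha,\delta)$ in a complex neighborhood of any real value. Small complex perturbations of the edge lengths and of the nonzero arguments keep $xV_a+yV_b+zV_c$ in this sector. The integrals thus extend holomorphically, which gives analyticity.
\end{proof}

\section{Eigenvectors, Moments and Generic Identifiability}\label{sec:moments}

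We use the same notion of genericity as \cite{lk}. A {\em null} set is a subset of a set of Lebesgue measure zero.

\begin{defn}
The rooted tree and the numerical parameters are {\bf generically identifiable} if each $U_S$ has a null subset $N_S$ with the following property: whenever $u\in U_S\setminus N_S$, $u'\in U_{S'}$ and $\psi_S(u)=\psi_{S'}(u')$, we have $S'=S$ and $u'=u$.
\end{defn}

No condition is placed on the competing parameter $u'$, and each model carries the Lebesgue measure of its own parameter space. We need two standard facts. A real analytic function on a connected analytic manifold either vanishes identically or has a null zero set \cite{mityagin}. A smooth map between manifolds of equal dimension takes null sets to null sets.

By reversibility, $Q$ has eigenvectors $f_0=1,f_1,\dots,f_{\kappa-1}$ that are orthonormal in $L^2(\pi)$, with $Qf_i=-\lambda_if_i$ and $0=\lambda_0<\lambda_1\le\dots\le\lambda_{\kappa-1}$. Following \cite{aar}, put
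\[
\nu_{ijk}=\sum_x\pi_xf_i(x)f_j(x)f_k(x).
\]
For $\kappa\ge4$, call $Q$ {\em nondegenerate} if its eigenvalues are distinct and $\nu_{ijk}\ne0$ for all $i,j,k\in\{1,2,3\}$. Throughout, primes denote quantities belonging to a second choice of parameters.

\begin{lem}\label{lem:moments}
Suppose that $(S,\omega,Q)$ and $(S',\omega',Q')$ give the same distribution on every three leaves, and that $Q$ is nondegenerate. Then $\pi'=\pi$, the eigenvalues of $Q'$ are distinct, and we may take $f_i'=f_i$. For all distinct leaves $a,b,c$,
\begin{align*}
\Phi_{ab}(\lambda_i)&=\Phi'_{ab}(\lambda'_i) &&(1\le i\le\kappa-1),\\
F_{abc}(\lambda_i,\lambda_j,\lambda_k)&=F'_{abc}(\lambda'_i,\lambda'_j,\lambda'_k) &&(1\le i,j,k\le3).
\end{align*}
\end{lem}

\begin{proof}
The distribution at one leaf is $\pi$. By reversibility, the matrix of conditional probabilities of $X_b$ given $X_a$ is $\E e^{\rho(V_a+V_b)Q}$. It has eigenvectors $f_i$ with eigenvalues $\Phi_{ab}(\lambda_i)$. Since $\Phi_{ab}$ and $\Phi'_{ab}$ are strictly decreasing, $Q$ and $Q'$ have the same eigenspaces in the same order, and the first identity follows. Conditioning on the rate, the gene tree and the state at the center of the three-leaf gene tree gives
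\[
\E[f_i(X_a)f_j(X_b)f_k(X_c)]=\nu_{ijk}F_{abc}(\lambda_i,\lambda_j,\lambda_k).
\]
Dividing by $\nu_{ijk}=\nu'_{ijk}$ gives the second identity.
\end{proof}

Let $W_S=\Omega_S\times\{(\lambda_1,\lambda_2,\lambda_3):0<\lambda_1<\lambda_2<\lambda_3\}$.

\begin{lem}\label{lem:null}
Let $\kappa\ge4$, and let $N\subset W_S$ be null. For almost every $(\omega,Q)\in U_S$, the matrix $Q$ is nondegenerate and $(\omega,\lambda_1,\lambda_2,\lambda_3)\notin N$.
\end{lem}

\begin{proof}
Let $\mathcal B$ be the manifold of tuples $(\pi,f_1,\dots,f_{\kappa-1})$ for which $1,f_1,\dots,f_{\kappa-1}$ is orthonormal in $L^2(\pi)$. It is a bundle over the open simplex with fiber $O(\kappa-1)$. It has dimension $\binom\kappa2$, and its two components are exchanged by $f_1\mapsto-f_1$, which changes each $\nu_{ijk}$ at most by a sign.

Choose $\pi$ so that the states form four blocks of mass $1/4$. Let $\phi_1,\phi_2,\phi_3$ take the values $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$ on the blocks. Taking $f_i=\phi_i$ gives $\nu_{123}=1$. Taking $f_1=(\phi_1+\phi_2)/\sqrt2$ and $f_2=\phi_3$ gives $\nu_{112}=1$. Taking $f_1=(\phi_1+\phi_2+\phi_3)/\sqrt3$ gives $\nu_{111}=2/\sqrt3$. After permuting indices, we see that every $\nu_{ijk}$ with $1\le i,j,k\le3$ has a null zero set in $\mathcal B$.

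The formula $q_{xy}/\pi_y=-\sum_i\lambda_if_i(x)f_i(y)$ defines a smooth map from $\mathcal B\times\R^{\kappa-1}$ to the coordinate space of $\mathcal Q$. These manifolds have the same dimension, and the image contains $\mathcal Q$. The excluded parameters thus lie in the image of a null subset of $\Omega_S\times\mathcal B\times\R^{\kappa-1}$.
\end{proof}

\section{Main Results}\label{sec:main}

For $(\omega,\lambda_1,\lambda_2,\lambda_3)\in W_S$, let $\Psi_S(\omega,\lambda_1,\lambda_2,\lambda_3)$ be the vector of all the numbers
\[
\Phi_{ab}(\lambda_i)\quad\text{and}\quad F_{abc}(\lambda_i,\lambda_j,\lambda_k),
\]
where $a,b,c$ range over distinct leaves and $i,j,k\in\{1,2,3\}$. Define $\Psi^{(2)}_S(\omega,\lambda_1,\lambda_2)$ in the same way, using only $i,j,k\in\{1,2\}$. Both maps are analytic by Lemma \ref{lem:analytic}. We will need two facts about them, which are proved in Section \ref{sec:comp}.

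\begin{prop}\label{prop:local}
The differential of $\Psi^{(2)}_S$ is injective at almost every point of $\Omega_S\times\{0<\lambda_1<\lambda_2\}$.
\end{prop}

\begin{prop}\label{prop:rigid}
Let $\omega\in\Omega_S$ and $\omega'\in\Omega_{S'}$. Let $I_1,I_2,I_3\subset(0,\infty)$ be nonempty open intervals, and let $g_i:I_i\to(0,\infty)$ be functions. Suppose that, for all distinct leaves $a,b,c$ and all $x_i\in I_i$,
\[
\Phi_{ab}(x_i)=\Phi'_{ab}(g_i(x_i)),\qquad
F_{abc}(x_1,x_2,x_3)=F'_{abc}\big(g_1(x_1),g_2(x_2),g_3(x_3)\big).
\]
Then $S'=S$, $\omega'=\omega$, and each $g_i$ is the identity.
\end{prop}

\begin{thm}\label{thm:main}
Let $n\ge3$ and $\kappa\ge4$. Consider the coalescent model on $n$-taxon species trees, with or without a molecular clock, and with either a common population size or branch-specific population sizes. Let sites evolve under the $\kappa$-state \textup{GTR+I+$\Gamma$} model with discrete or continuous gamma rates, where \textup{I} or $\Gamma$ or both may be omitted. With the time unit fixed by $\eta_{\rm root}=1$, the following are generically identifiable:
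\begin{enumerate}
\item the rooted species tree topology;
\item all edge lengths and all ancestral population sizes;
\item the rate matrix $Q$, the shape parameter $\alpha$ and the proportion $\delta$ of invariable sites.
\end{enumerate}
The conclusion still holds if only the distributions on triples of leaves are given.
\end{thm}

\begin{proof}
Call $\xi\in W_S$ {\em ambiguous} if $\Psi_S(\xi)=\Psi_{S'}(\xi')$ for some $(S',\xi')\ne(S,\xi)$. It suffices to show that the ambiguous points form a null set. Indeed, Lemmas \ref{lem:moments} and \ref{lem:null} then show that, for almost every $(\omega,Q)$, any parameters with the same distributions on triples have $S'=S$, $\omega'=\omega$, $\pi'=\pi$ and $f'_i=f_i$. Since $\Phi_{ab}=\Phi'_{ab}$ is injective, all eigenvalues agree as well, and $Q'=Q$.

Call $(\omega,\lambda_1,\lambda_2,\lambda_3)$ {\em regular} if the differential of $\Psi_S^{(2)}$ is injective at $(\omega,\lambda_i,\lambda_j)$ for all three pairs $i<j$. The regular points form an open set, whose complement is null by Proposition \ref{prop:local}. At a regular point the differential of $\Psi_S$ is injective. Let $D=\dim W_S$, which is the same for all trees. There are finitely many trees, so we may fix $S'$, and we may restrict attention to regular $\xi$.

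First consider competitors $\xi'$ that are not regular. Each regular $\xi$ has a neighborhood $O$ on which $\Pi\circ\Psi_S$ is a diffeomorphism onto an open subset of $\R^D$, for some projection $\Pi$ onto $D$ coordinates. The map $\Pi\circ\Psi_{S'}$ takes the non-regular points of $W_{S'}$ to a null subset of $\R^D$. The points of $O$ with a non-regular competitor therefore form a null set, and countably many such neighborhoods cover the regular points.

Now let $\xi_0$ and $\xi_0'$ be regular, with $\Psi_S(\xi_0)=\Psi_{S'}(\xi'_0)$. Choose a neighborhood $O'$ of $\xi_0'$ consisting of regular points, and a projection $\Pi$, such that $\Pi\circ\Psi_{S'}$ is an analytic diffeomorphism from $O'$ onto an open subset of $\R^D$. Choose an open box $O=O_\omega\times I_1\times I_2\times I_3$ about $\xi_0$ so small that
\[
h=(\Pi\circ\Psi_{S'})^{-1}\circ\Pi\circ\Psi_S:\ O\longrightarrow O'
\]
is defined. Countably many products $O\times O'$ cover all such pairs $(\xi_0,\xi_0')$. The only possible competitor in $O'$ for a point $\xi\in O$ is $h(\xi)$, and it must satisfy
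\begin{equation}\label{eq:h}
\Psi_{S'}(h(\xi))=\Psi_S(\xi).
\end{equation}
Both sides are analytic, so \eqref{eq:h} holds either on a null set or on all of $O$. Only the second case needs attention.

In that case write $h(\xi)=(\omega',\lambda'_1,\lambda'_2,\lambda'_3)$, and let $\{i,j,k\}=\{1,2,3\}$ with $i<j$. Equation \eqref{eq:h} contains the identity
\[
\Psi^{(2)}_{S'}(\omega',\lambda'_i,\lambda'_j)=\Psi^{(2)}_S(\omega,\lambda_i,\lambda_j),
\]
whose right side does not involve $\lambda_k$. Differentiating in $\lambda_k$ and using the regularity of $h(\xi)$ gives
\[
\frac{\partial\omega'}{\partial\lambda_k}=0,\qquad \frac{\partial\lambda'_i}{\partial\lambda_k}=\frac{\partial\lambda'_j}{\partial\lambda_k}=0.
\]
This holds for each $k$. Hence, for fixed $\omega\in O_\omega$, the vector $\omega'$ is constant and each $\lambda'_i$ is a function $g_i(\lambda_i)$ of $\lambda_i$ alone. Proposition \ref{prop:rigid} now applies to \eqref{eq:h}, and gives $S'=S$ and $h(\xi)=\xi$ throughout $O$. Thus no point of $O$ has a competitor in $O'$ other than itself, and the ambiguous points form a null set.
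\end{proof}

\begin{rem}
The model of \cite{ck} is the case of a clock, a common population size and finite $m$. For $\kappa\ge4$, the theorem therefore strengthens the identifiability result of that paper and answers its closing questions about the root and the numerical parameters.
\end{rem}

\begin{rem}\label{rem:sharp}
Three species are necessary. With two, the distribution depends on $\omega$ and the eigenvalues only through the $\kappa-1$ numbers $\Phi_{ab}(\lambda_i)$, so a small change in $\omega$ can be offset by changing the eigenvalues. Some condition on $\kappa$ is also necessary. For $\kappa=2$ and $n=3$, the distribution is determined by $\pi$ and four moments, whereas every +I+$\Gamma$ model above has at least five parameters besides $\pi$.
\end{rem}

\section{Computations for Rooted Triples}\label{sec:comp}

We prove Proposition \ref{prop:local} by letting the eigenvalues tend to zero, and Proposition \ref{prop:rigid} by letting them tend to infinity.

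\subsection{Small eigenvalues: three taxa}

Let $S=((a,b),c)$, with pendant lengths $t_a,t_b,t_c$, internal length $t$, and coalescence rate $\eta$ on the internal edge. Under the clock, $t_a=t_b$ and $t_c=t_a+t$. Put
\[
\mu_i=\E V_i,\qquad C_{ij}=\Cov(V_i,V_j),\qquad r_k=\E\rho^k=(1-\delta)\gamma_k.
\]
By \eqref{eq:V1} and \eqref{eq:V2}, the quantities $\mu_i-t_i$ and $C_{ij}$ depend only on $(t,\eta)$ and are symmetric in $a$ and $b$.

Let $T_{ab}$ be the height above the cherry vertex at which the lineages of $a$ and $b$ merge. Then $V_a+V_b=t_a+t_b+2T_{ab}$. Similarly, $V_a+V_c$ equals $t_a+t+t_c$ plus twice a standard exponential variable, so
\begin{equation}\label{eq:var4}
\Var(V_a+V_c)=C_{aa}+2C_{ac}+C_{cc}=4.
\end{equation}
Define
\[
A=C_{ac}-C_{ab},\qquad B=C_{cc}-C_{aa}+2A=4-4\Var T_{ab}.
\]
We claim that at $\eta=1$, for every $t>0$,
\begin{equation}\label{eq:AB}
A=-2(1-e^{-t}),\qquad B=\partial_tB=0,\qquad \partial_\eta B>0.
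\end{equation}

At $\eta=1$ the variable $T_{ab}$ is standard exponential, which gives $B=\partial_tB=0$. In general its survival function is $\exp(-s-(\eta-1)\min(s,t))$. Hence, at $\eta=1$,
\[
\partial_\eta\Var T_{ab}=-2\int_0^\infty(s-1)\min(s,t)\,e^{-s}\,ds=-2\int_0^tse^{-s}\,ds<0.
\]
To compute $A$, let $Y=V_c-V_b-(t_c-t_b+t)$. It has mean zero at $\eta=1$, so $A=\E[(V_a-t_a)Y]$. In case \eqref{eq:V1}, $V_a-t_a=s$ and $Y$ has conditional mean $2-2s$. In case \eqref{eq:V2}, $V_a-t_a$ has conditional mean $t+1$, and exchanging the roles of $b$ and $c$ preserves $V_a$ and changes the sign of $Y+2t$. Therefore
\[
A=\int_0^ts(2-2s)e^{-s}\,ds-2t(t+1)e^{-t}=-2(1-e^{-t}).
\]

\begin{lem}\label{lem:three}
Let $n=3$ and let $\eta$ be a free parameter. With or without the clock, the differential of $\Psi_S^{(2)}$ is injective at some point with $\eta=1$.
\end{lem}

\begin{proof}
Take $\eta=1$ and any $t>0$. If $\alpha$ is a parameter, choose it so that $\gamma_3/\gamma_2^2$ has nonzero derivative, using Lemma \ref{lem:gamma}. The value of $\delta$ is arbitrary, and the pendant lengths will be specified below. Suppose that the differential fails to be injective at $(\omega,\varepsilon,2\varepsilon)$ for every $\varepsilon>0$.

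\medskip\noindent{\bf The limiting equations.}
For each $\varepsilon$, take a nonzero kernel vector $(\dot\omega,\dot\lambda_1,\dot\lambda_2)$. There are unique $p,q$ with $\dot\lambda_i=p\lambda_i+q\lambda_i^2$ for $i=1,2$. Scale the vector so that $(\dot\omega,p,q)$ has length one. Write $F=F_{abc}$, let a dot denote differentiation in the direction $\dot\omega$, and put
\[
G_\varepsilon(x_a,x_b,x_c)=\dot F+\sum_{i\in\{a,b,c\}}(px_i+qx_i^2)\,\frac{\partial F}{\partial x_i}.
\]
The kernel condition implies that $G_\varepsilon$ vanishes on $\varepsilon P$, where
\[
P=\{1,2\}^3\cup\{(1,1,0),(1,0,1),(0,1,1)\}.
\]
Along some sequence $\varepsilon\to0$, the vectors $(\dot\omega,p,q)$ converge to a unit vector, for which we keep the same notation. By Lemma \ref{lem:analytic}, $G_\varepsilon$ converges with all its derivatives on $[0,1]^3$ to the corresponding function $G$.

No nonzero polynomial of degree at most two vanishes on $P$. To see this, write it as a multilinear polynomial plus $\sum_ik_i(x_i-1)(x_i-2)$. The cube forces the multilinear part to vanish, and the other three points force $k_i=0$. The quadratic Taylor polynomial of $G_\varepsilon$ at the origin is $O(\varepsilon^3)$ on $\varepsilon P$, so its coefficients are $O(\varepsilon)$. Also, the mixed third difference of $G_\varepsilon$ over the cube is zero, so $\partial_a\partial_b\partial_cG_\varepsilon$ vanishes at some point of $[\varepsilon,2\varepsilon]^3$. Thus all Taylor coefficients of $G$ of degree at most two vanish, as does the coefficient of $x_ax_bx_c$.

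The degree $k$ Taylor term of $F$ is $(-1)^kr_k\E(\sum_ix_iV_i)^k/k!$. Put
\[
M_k=\dot r_k/r_k+kp,\qquad \sigma=M_2-2M_1,\qquad \beta=2qr_1/r_2.
\]
The coefficients of $x_i$, $x_ix_j$ and $x_ax_bx_c$ give, respectively,
\begin{align}
\dot\mu_i+M_1\mu_i&=0,\label{eq:first}\\
\dot C_{ij}+M_2C_{ij}+\sigma\mu_i\mu_j&=\beta\mu_i\mathbf 1_{\{i=j\}},\label{eq:second}\\
(\E V_aV_bV_c)^{\boldsymbol\cdot}+M_3\,\E V_aV_bV_c&=0.\label{eq:third}
\end{align}
In \eqref{eq:second} we used $\E V_iV_j=C_{ij}+\mu_i\mu_j$ and \eqref{eq:first}. We next choose the pendant lengths so that these equations force
\begin{equation}\label{eq:goal}
\dot t=\dot\eta=M_2=\sigma=\beta=0.
\end{equation}

\medskip\noindent{\bf Case 1: no clock.}
Take $t_a\ne t_b$, so that $\mu_a\ne\mu_b$. Subtracting the $bc$ equation in \eqref{eq:second} from the $ac$ equation gives $\sigma=0$. Subtracting the $bb$ equation from the $aa$ equation then gives $\beta=0$. Hence $\dot C+M_2C=0$, and \eqref{eq:var4} gives $M_2=0$. Now $\dot B=0$ gives $\dot\eta=0$, and $\dot A=0$ gives $\dot t=0$, both by \eqref{eq:AB}.

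\medskip\noindent{\bf Case 2: the clock holds.}
Write $\mu_a=\mu_b=\mu$ and $\mu_c=\mu+\Delta$. Here $\Delta=2t+2-2\E T_{ab}$ depends only on $(t,\eta)$, and it equals $2t$ when $\eta=1$. Put $\sigma_*=\sigma\mu^2$ and $\beta_*=\beta\mu$. Take the $ab$, $ac$, $aa$ and $cc$ equations in \eqref{eq:second}, together with the consequence $\dot\Delta+(M_2-\sigma)\Delta/2=0$ of \eqref{eq:first}. They form a square linear system in $(\dot t,\dot\eta,M_2,\sigma_*,\beta_*)$.

As $t_a\to\infty$ with $t$ fixed, $\mu\to\infty$ and the coefficients converge to those of
\begin{gather*}
\dot C_{ab}+M_2C_{ab}+\sigma_*=0,\qquad \dot C_{ac}+M_2C_{ac}+\sigma_*=0,\\
\dot C_{aa}+M_2C_{aa}+\sigma_*=\beta_*,\qquad \dot C_{cc}+M_2C_{cc}+\sigma_*=\beta_*,\qquad \dot\Delta+M_2\Delta/2=0.
\end{gather*}
The first four equations give $\dot A+M_2A=0$ and $\dot B+M_2B=0$. By \eqref{eq:AB}, the latter gives $\dot\eta=0$. The fifth equation then reads $2\dot t+M_2t=0$, and the equation for $A$ becomes
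\[
M_2\big(te^{-t}-2(1-e^{-t})\big)=0.
\]
Since $te^{-t}<1-e^{-t}$, we get $M_2=\dot t=0$, and then $\sigma_*=\beta_*=0$. The limiting system is therefore nonsingular, and so is the original one for all large $t_a$. Choosing such a value of $t_a$ gives \eqref{eq:goal}.

\medskip\noindent{\bf The remaining parameters.}
In either case \eqref{eq:goal} gives $M_1=0$ and $q=0$. By \eqref{eq:first}, $\dot t_a=\dot t_b=\dot t_c=0$. Equation \eqref{eq:third} then gives $M_3=0$. The quantities
\[
\frac{r_1r_3}{r_2^2}=\frac{\gamma_3}{\gamma_2^2}\qquad\text{and}\qquad \frac{r_2}{r_1^2}=\frac{\gamma_2}{1-\delta}
\]
have logarithmic derivatives $M_1+M_3-2M_2=0$ and $M_2-2M_1=0$. Hence $\dot\alpha=0$ and $\dot\delta=0$, whenever these parameters are present. Finally $p=M_1=0$. This contradicts the fact that $(\dot\omega,p,q)$ is a unit vector.
\end{proof}

\subsection{Extension to $n$ taxa}

\begin{proof}[Proof of Proposition \ref{prop:local}]
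The domain is connected and the minors of the differential are analytic, so it suffices to find one point of injectivity. We look among the points where every $\eta_v=1$. Each of the four coalescent models contains such points.

Let $v$ be a non-root internal vertex with parent $w$. Choose leaves $a,b$ below different children of $v$, and a leaf $c$ below the other child of $w$. The lengths $d(a,v),d(b,v),d(c,w),t_v$ define a three-taxon tree, which satisfies the clock if $S$ does. They depend linearly on the edge lengths of $S$, and this map is open into the corresponding three-taxon parameter space. By Lemma \ref{lem:three} and analyticity, the three-taxon differential is injective on an open dense subset of the slice $\eta=1$. We can therefore choose the edge lengths, $\alpha$, $\delta$, $\lambda_1$ and $\lambda_2$ so that it is injective for all of the finitely many choices of $v,a,b,c$.

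Take a vector in the kernel of the differential of $\Psi^{(2)}_S$ at this point. If $w$ is the root, the moments of $a,b,c$ are exactly those of the three-taxon model. Thus the vector has zero components in $\alpha,\delta,\lambda_1,\lambda_2$, and
\begin{equation}\label{eq:induct}
\dot d(a,v)=\dot d(b,v)=\dot d(c,w)=\dot t_v=\dot\eta_v=0.
\end{equation}

We prove \eqref{eq:induct} for every $v$ by induction from the root downward. The inductive hypothesis says that the lengths and rates of all populations above $w$ have zero derivative. While those rates are held at one, the populations above $w$ act as a single root population. The derivatives of the moments of $a,b,c$ are thus again those of the three-taxon model, and injectivity gives \eqref{eq:induct}.

Every edge length and every free coalescence rate occurs in \eqref{eq:induct} for some choice of $v,a,b,c$. Hence the vector is zero.
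\end{proof}

\subsection{Large eigenvalues}

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
We first extend the assumed identities to all arguments. Fix two leaves $a,b$. Each $g_i$ is the restriction of $(\Phi'_{ab})^{-1}\circ\Phi_{ab}$, and so is a homeomorphism onto an open interval. The hypotheses are therefore symmetric in the two sets of parameters, and we may assume $\delta\ge\delta'$.

Then $g=(\Phi'_{ab})^{-1}\circ\Phi_{ab}$ is defined on $[0,\infty)$. It is continuous and strictly increasing, it is analytic on $(0,\infty)$, and $g(0)=0$. By analytic continuation and continuity, every triple of leaves satisfies
\begin{equation}\label{eq:ext}
F_{abc}(x,y,z)=F'_{abc}\big(g(x),g(y),g(z)\big)\qquad(x,y,z\ge0).
\end{equation}
If $\delta>\delta'$, then $g$ has a finite limit $x_0>0$ at infinity. Letting $x\to\infty$ at the points $(x,0,0)$ and $(x,x,0)$ gives $F'_{abc}(x_0,0,0)=\delta=F'_{abc}(x_0,x_0,0)$, contrary to strict monotonicity. Hence $\delta=\delta'$, and $g$ maps $[0,\infty)$ onto itself.

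\medskip\noindent{\bf Case 1: $m$ is finite.}
Here
\[
F_{abc}(x,y,z)-\delta=\frac{1-\delta}{m}\sum_{j=1}^m H_{abc}(\rho_jx,\rho_jy,\rho_jz).
\]
Let $S$ display $((a,b),c)$, with $v$, $w$ and $t$ as in Section \ref{sec:model}. As $x\to\infty$ in \eqref{eq:H}, we have $H_2=O(e^{-xt})$ and $xH_1\to\eta_ve^{-zt}\ell_w(z)$. As $z\to\infty$, \eqref{eq:ell} gives $H_1=O(z^{-2})$ and
\[
zH_2\longrightarrow\eta_w\,e^{-\Lambda(t)-(x+y)t}\big(\ell_w(x)+\ell_w(y)\big).
\]
Because $d(a,v)$ and $d(c,w)$ are positive, the class with the smallest rate $\rho_1$ dominates in both limits. Therefore
\begin{align}
K_a(y,z)&:=\lim_{x\to\infty}\frac{F_{abc}(x,y,z)-\delta}{F_{abc}(x,0,0)-\delta}
=e^{-\rho_1yd(b,v)-\rho_1zd(c,v)}\,\ell_w(\rho_1z),\label{eq:Ka}\\
K_c(x,y)&:=\lim_{z\to\infty}\frac{F_{abc}(x,y,z)-\delta}{F_{abc}(0,0,z)-\delta}
=e^{-\rho_1xd(a,w)-\rho_1yd(b,w)}\,\frac{\ell_w(\rho_1x)+\ell_w(\rho_1y)}2.\label{eq:Kc}
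\end{align}
The formula for $K_b$ is analogous to that for $K_a$. By \eqref{eq:ext}, each $K_i$ equals $K_i'$ with $g$ applied to both arguments.

{\em The rooted topology.} The functions $K_a$ and $K_b$ satisfy $K(x,y)=K(x,0)K(0,y)$. For $K_c$ this equation is equivalent to $(1-\ell_w(\rho_1x))(1-\ell_w(\rho_1y))=0$, which is false for $x,y>0$. The factorization property is unaffected by $g$. Thus $S$ and $S'$ have the same outgroup in every triple. A rooted binary tree is determined by its rooted triples \cite{ss}, so $S'=S$.

{\em The edge lengths.} Setting $z=0$ in \eqref{eq:Ka} gives
\begin{equation}\label{eq:linear}
\rho_1\,y\,d(b,v)=\rho_1'\,g(y)\,d'(b,v).
\end{equation}
Hence $\rho'_1g(y)=k\rho_1y$ for a constant $k>0$. Choose a triple for which $w$ is the root, and set $y=0$ in \eqref{eq:Ka}. With $u=\rho_1z$ we obtain
\[
\frac{e^{-ud(c,v)}}{1+2u}=\frac{e^{-kud'(c,v)}}{1+2ku}.
\]
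Both sides extend meromorphically, and comparing poles gives $k=1$. It follows that $d(c,v)=d'(c,v)$ for this triple. Setting $y=0$ in \eqref{eq:Kc} gives $d(a,w)=d'(a,w)$ as well.

Since $k=1$, equation \eqref{eq:linear} gives $d(b,v)=d'(b,v)$ for every non-root internal vertex $v$ and every leaf $b$ below it. This determines all edges that do not meet the root. The distances $d(a,w)$ and $d(c,v)$ then determine the two edges that do.

{\em The rates and population sizes.} If $v$ is the most recent common ancestor of leaves $a$ and $b$, then
\begin{equation}\label{eq:pair}
\Phi_{ab}(x)=\delta+\frac{1-\delta}{m}\sum_{j=1}^me^{-\rho_jxd(a,b)}\,\ell_v(\rho_jx).
\end{equation}
When $v$ is the root, this function is meromorphic with poles exactly at the points $-1/(2\rho_j)$. Since $\Phi_{ab}(x)=\Phi'_{ab}(\rho_1x/\rho_1')$, we get $\rho_j=(\rho_1/\rho_1')\rho'_j$ for all $j$. Both sets of rates have mean one, so $\rho_1=\rho_1'$ and $g$ is the identity. If $m\ge2$, Lemma \ref{lem:gamma} gives $\alpha=\alpha'$. Finally, for any internal $v$, \eqref{eq:ell} and \eqref{eq:pair} give
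\[
\Phi_{ab}(x)-\delta\sim\frac{1-\delta}{m}\cdot\frac{\eta_v}{2\rho_1x}\,e^{-\rho_1xd(a,b)}\qquad(x\to\infty).
\]
Thus $\eta_v=\eta_v'$, and $\omega=\omega'$.

\medskip\noindent{\bf Case 2: $m=\infty$.}
Now
\[
F_{abc}(x,y,z)=\delta+(1-\delta)\,\E\big(1+(xV_a+yV_b+zV_c)/\alpha\big)^{-\alpha}.
\]
The variable $V_c$ is bounded below by a positive constant, and $V_a$ is integrable. The mean value theorem and dominated convergence give, as $z\to\infty$,
\begin{align}
z^{\alpha}\big(F_{abc}(0,0,z)-\delta\big)&\longrightarrow(1-\delta)\,\alpha^\alpha\,\E V_c^{-\alpha},\label{eq:power}\\
z^{\alpha+1}\big(F_{abc}(0,0,z)-F_{abc}(x,0,z)\big)&\longrightarrow x\,(1-\delta)\,\alpha^{\alpha+1}\,\E\big[V_aV_c^{-\alpha-1}\big].\nonumber
\end{align}
Consequently
\[
\frac{F_{abc}(0,0,z)-F_{abc}(x,0,z)}{F_{abc}(0,0,z)-F_{abc}(1,0,z)}\longrightarrow x.
\]
By \eqref{eq:ext} and the same computation for $F'_{abc}$, this ratio also tends to $g(x)/g(1)$. Hence $g(x)=kx$ for some $k>0$, and \eqref{eq:power} gives $\alpha=\alpha'$.

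By uniqueness of Laplace transforms, $\rho V$ and $k\rho'V'$ have the same distribution. Condition on these vectors being nonzero and take logarithms in each coordinate. The characteristic function of $\log\rho$ is then $\Gamma(\alpha+is)/(\Gamma(\alpha)\alpha^{is})$, which has no zeros and can be canceled. So $V$ and $kV'$ have the same distribution, that is,
\[
H_{abc}(x,y,z)=H'_{abc}(kx,ky,kz)
\]
for every triple. This is \eqref{eq:ext} for the model with $m=1$ and $\delta=0$. Case 1 shows that $k=1$, that $S'=S$, and that the edge lengths and population sizes agree.
\end{proof}

\section{Species Tree Inference}

Suppose that we observe $R$ independent sites, including the constant ones. The {\em triple composite likelihood} is the product, over all sets of three species, of the likelihoods of the data restricted to those species. Theorem \ref{thm:main} justifies estimating the rooted tree and all its parameters from this function, which never requires integration over gene trees with more than three leaves.

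\begin{cor}
In the setting of Theorem \ref{thm:main}, let the true parameter lie outside the exceptional null set. Let $\mathcal K$ be a compact subset of the disjoint union of the spaces $U_S$ that contains it. As $R\to\infty$, any maximizer over $\mathcal K$ of the likelihood, or of the triple composite likelihood, converges almost surely to the true parameter. In particular, its rooted topology is eventually correct.
\end{cor}

\begin{proof}
The finitely many pattern probabilities are positive and continuous on $\mathcal K$. By the strong law of large numbers, either log-likelihood divided by $R$ converges almost surely to its expectation, uniformly on $\mathcal K$. By Gibbs' inequality, any maximizer of this limit has the true distribution on every triple. By Theorem \ref{thm:main}, the true parameter is the only maximizer. Compactness gives the convergence.
\end{proof}

\section{Conclusions}

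For generic GTR+I+$\Gamma$ parameters and at least four states, unlinked sites from one individual per species determine the entire coalescent model, apart from the unit of time. Neither a molecular clock nor a common population size is needed, and three species suffice.

The theorem has limits. It does not cover two- or three-state characters, or submodels such as Jukes--Cantor that lie inside the exceptional set. For those models the earlier topological results \cite{ck,lk,alr} still apply, and Remark \ref{rem:sharp} and \cite{zy} show that full identifiability can fail on three species. It would be useful to know how many species are needed in those cases. Our argument also gives no explicit description of the exceptional set, and we do not know whether the topology is identifiable at every parameter value when rates vary across sites and the clock fails.

\begin{thebibliography}{99}

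\bibitem{kingman} J.~F.~C. Kingman, The coalescent, Stoch. Proc. Appl. 13 (1982) 235--248.

\bibitem{rannala} B.~Rannala, Z.~Yang, Bayes estimation of species divergence times and ancestral population sizes using DNA sequences from multiple loci, Genetics 164 (2003) 1645--1656.

\bibitem{ck} J.~Chifman, L.~Kubatko, Identifiability of the unrooted species tree topology under the coalescent model with time-reversible substitution processes, site-specific rate variation, and invariable sites, J. Theor. Biol. 374 (2015) 35--47. arXiv:1406.4811.

\bibitem{lk} C.~Long, L.~Kubatko, Identifiability and reconstructibility of species phylogenies under a modified coalescent, Bull. Math. Biol. 81 (2019) 408--430. arXiv:1701.06871.

\bibitem{alr} E.~S. Allman, C.~Long, J.~A. Rhodes, Species tree inference from genomic sequences using the log-det distance, SIAM J. Appl. Algebra Geom. 3 (2019) 107--127. Theorem numbers refer to arXiv:1806.04974.

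\bibitem{caster} C.~Zhang, R.~Nielsen, S.~Mirarab, CASTER: Direct species tree inference from whole-genome alignments, Science 387 (2025) eadk9688.

\bibitem{klc} L.~Kubatko, A.~Leonard, J.~Chifman, Identifiability of speciation times under the multispecies coalescent, J. Theor. Biol. (2024).

\bibitem{zy} T.~Zhu, Z.~Yang, Complexity of the simplest species tree problem, Mol. Biol. Evol. 38 (2021) 3993--4009.

\bibitem{aar} E.~S. Allman, C.~An\'e, J.~A. Rhodes, Identifiability of a Markovian model of molecular evolution with gamma-distributed rates, Adv. Appl. Probab. 40 (2008) 229--249. arXiv:0709.0531.

\bibitem{chai} J.~Chai, E.~A. Housworth, On Rogers' proof of identifiability for the GTR+$\Gamma$+I model, Syst. Biol. 60 (2011) 713--718.

\bibitem{opps} A.~Ovchinnikov, A.~Pillay, G.~Pogudin, T.~Scanlon, Multi-experiment parameter identifiability of ODEs and model theory, SIAM J. Appl. Algebra Geom. 6 (2022) 339--367. arXiv:2011.10868.

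\bibitem{sontag} E.~D. Sontag, For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification, J. Nonlinear Sci. 12 (2002) 553--583.

\bibitem{yang} Z.~Yang, Maximum likelihood phylogenetic estimation from DNA sequences with variable rates over sites: approximate methods, J. Mol. Evol. 39 (1994) 306--314.

\bibitem{mityagin} B.~S. Mityagin, The zero set of a real analytic function, Math. Notes 107 (2020) 529--530.

\bibitem{ss} C.~Semple, M.~Steel, Phylogenetics, Oxford University Press, 2003.

\end{thebibliography}

\end{document}
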